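# Hiding the Model Does Not Protect Discrete Features in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction phase of vertical federated logistic regression is studied in the black-box setting, where the active party sees the confidence scores but has neither the passive party's parameters nor any auxiliary records. The passive party holds $d$ finite-alphabet features, and a prediction may supply only one equation in them, with unknown coefficients. It is shown that, for generic parameters, $O(d\log d)$ predictions determine the records up to a relabeling of the features. The score precision required is, to first order, the same as for an adversary who knows the model. The features may be dependent, their distribution unknown, and the errors in the scores adversarial. Next, for uniform features, the exact cost of not knowing the model is found: if a prediction carries $B$ bits, slightly more than the $R$ bits of a record, reconstruction has a sharp threshold at $dB/(B-R)$ predictions. Finally, for independent features, rounding the scores to fewer bits than the entropy of a record is shown to defeat even a white-box adversary. The results are information-theoretic.

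## I. Introduction

Federated learning lets several data owners use a common model while their data stay where they are [1]. In its vertical variant (VFL), the owners hold different features of the same individuals. A lender, for instance, may score an applicant using its own files and those of a partner. The lender, called the *active party*, receives the confidence scores. The partner, called the *passive party*, expects its features to remain secret.

If the active party knows the passive party's parameters (the *white-box* setting), each prediction gives it linear equations in the secret features, and reconstruction attacks follow [2]–[4]. The obvious precaution is to hide the parameters (the *black-box* setting). The attack of [3] then needs auxiliary records with known features. Rassouli, Varasteh and Gündüz [4] remove this need when there is a single feature and the signs of the parameters are known, and they leave the general problem open. They also point out that real features often have finite alphabets, which their attacks do not exploit. This paper joins these two observations and asks how much protection a hidden model gives to $d$ finite-alphabet features.

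Three lines of work come closest. Ye et al. [5] recover binary features without the model, but need at least $d$ linear measurements of every record. Behr and Munk [6], [7] study the blind separation of finite-alphabet sources, including from a single mixture. Their sufficient condition asks that the $d$ unit vectors occur among the records, which takes exponentially many records for uniform bits. In cryptography, the modular version is the *hidden subset sum problem*. It is solved by lattice methods [8]–[10], which have been applied to other federated protocols [12], [13]. For independent uniform bits they run in polynomial time, but their proven guarantees need a modulus with at least on the order of $d^2$ bits (see [11, Table 1]). A white-box adversary needs only about $d$ bits.

These results leave room for a wide range of precisions in which hiding the model keeps the records secret. We show that there is no such range.

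- Theorem 1 gives a black-box attack that works at the white-box precision, up to a factor $1+o(1)$, from $O(d\log d)$ predictions. It applies to binary classification, to dependent and non-stationary records of unknown distribution, and to adversarial errors.
- Theorem 2 determines, with the exact leading constant, how many predictions are needed near this precision when the features are uniform. This is a uniqueness threshold for the real-valued hidden subset sum problem.
- Theorem 3 shows that for independent features, privacy is decided by whether the precision is above or below the entropy of a record. Above it, the black-box adversary recovers almost every record. Below it, the white-box adversary does asymptotically no better than guessing the mean.

These theorems describe what the scores reveal. The attacks use exhaustive search, and no claim of efficiency is made. At this precision, even the white-box problem contains subset sum at density close to one.

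Sections II and III describe the model and the problem, and Section IV collects the tools. The white-box and black-box settings are treated in Sections V and VI, respectively. Section VII turns to defenses, and Section VIII concludes.

**Notation.** Vectors and matrices are bold, and sets are calligraphic. We write $[a:b]\triangleq\{a,\ldots,b\}$ and $[n]\triangleq[1:n]$. The norm $\|\cdot\|$ is the maximum norm, $\|\mathbf u\|_0$ is the number of nonzero entries of $\mathbf u$, and $\mathbf e_j$ is the $j$-th unit vector. Logarithms are to base 2. Entropy and mutual information are denoted by $H(\cdot)$ and $I(\cdot\,;\cdot)$.

## II. System model

### A. Logistic regression in VFL

A record of the passive party is a point of

$$\mathcal Q\triangleq[0:q_1-1]\times\cdots\times[0:q_d-1],\qquad 2\le q_j\le q.$$

Normalizing the features to $[0,1]$ would only rescale the parameters. With $k$ classes, the confidence scores $c_1,\ldots,c_k$ are the softmax of an affine function of both parties' features. As in [4], the active party, also called the adversary, computes the $m\triangleq k-1$ numbers $\ln(c_{l+1}/c_l)$ and subtracts its own contribution. For a record $\mathbf X$, this leaves $\mathbf A^*\mathbf X+\mathbf b^*$, where $\mathbf A^*\in\mathbb R^{m\times d}$ and $\mathbf b^*\in\mathbb R^m$. Binary classification is the case $m=1$.

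### B. Precision of the scores

For $N$ records $\mathbf X_1,\ldots,\mathbf X_N$, the adversary observes vectors $\mathbf V_i$ with

$$\|\mathbf V_i-\mathbf A^*\mathbf X_i-\mathbf b^*\|\le\delta,\qquad i\in[N],\tag{1}$$

where $0<\delta\le1$. This holds, for example, if the scores have relative error at most $\delta/4$. The *precision* of a prediction is

$$B\triangleq m\log(1/\delta)\ \text{ bits}.$$

In the attacks, the errors in (1) may depend arbitrarily on the model and on all the records. In the converse results, the observations are *quantized*: $\mathbf V_i$ is $\mathbf A^*\mathbf X_i+\mathbf b^*$ rounded to the nearest point of $(\delta\mathbb Z)^m$. There, the active party's own features are not counted as side information.

## III. Problem statement

A *relabeling* is a bijection $\pi$ of $\mathcal Q$ that permutes features of equal alphabet size and reverses the scale of some features, $x_j\mapsto q_j-1-x_j$. A relabeling can be absorbed into $(\mathbf A^*,\mathbf b^*)$. The goal of the black-box adversary is therefore to output $\pi\mathbf X_1,\ldots,\pi\mathbf X_N$ for one common $\pi$.

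Some assumptions are unavoidable. The weights of two features that always agree cannot be separated, and the model $\mathbf A^*=(1,\ldots,1)$ reveals only a sum.

**Definition 1.** For $\mathcal J\subseteq[d]$, a $\mathcal J$*-fiber* is a subset of $\mathcal Q$ obtained by fixing the coordinates outside $\mathcal J$. Given $\eta\in(0,1/q]$, let $\mathcal P$ be the set of pmfs on $\mathcal Q$ under which, for every $j$, each point has at least a fraction $\eta$ of the probability of its $\{j\}$-fiber.

Thus each value of a feature keeps probability at least $\eta$ when all the other features are known. This is a strong form of the Santha–Vazirani condition [14]. The following are assumed throughout, for a fixed $\kappa\ge0$.

**(A1)** For each $i$, the conditional pmf $P_i$ of $\mathbf X_i$ given $\mathbf X_1,\ldots,\mathbf X_{i-1}$ belongs to $\mathcal P$.

**(A2)** The pair $(\mathbf A^*,\mathbf b^*)$ is independent of the records, and its entries are at most $d^\kappa$ in magnitude. Each column of $\mathbf A^*$ has a conditional density at most $d^\kappa$ given the other columns.

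In the spirit of smoothed analysis [15], (A1) holds for an arbitrary database once each entry is independently replaced by a uniform symbol with probability $q\eta$. Likewise, (A2) holds for an arbitrary bounded model once its weights receive independent uniform perturbations of inverse-polynomial size.

Any prior knowledge about the records is described by a family $\mathscr F$ of nonempty subsets of $\mathcal Q$, closed under relabelings. The adversary believes that some member of $\mathscr F$ contains all the records, but does not know which. Let

$$R\triangleq\max_{\mathcal X\in\mathscr F}\log|\mathcal X|,\qquad F\triangleq\log|\mathscr F|.$$

The absence of prior knowledge is the case $\mathscr F=\{\mathcal Q\}$, where $R=\log|\mathcal Q|$ and $F=0$. In Section VII, $\mathscr F$ consists of typical sets.

The quantities $m,q,\eta,\kappa$ are fixed and known, and $d$ is sufficiently large. Implicit constants may depend on these four quantities and on any other parameter that is declared fixed.

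## IV. Preliminaries

Let $\mathbf A$ and $\mathbf b$ be obtained from $\mathbf A^*$ and $\mathbf b^*$ by rounding each entry toward zero to a multiple of $\delta$. The adversary rounds each $\mathbf V_i$ in the same way, and we keep the symbol $\mathbf V_i$. Define

$$\Delta\triangleq d^2\delta,\qquad\tau\triangleq d^5\delta.$$

Then (1) gives

$$\|\mathbf V_i-\mathbf A\mathbf X_i-\mathbf b\|\le(qd+3)\delta\le\Delta.\tag{2}$$

We repeatedly use an observation of Odlyzko [16]. A linear or affine subspace of dimension $r$ projects injectively onto some $r$ coordinates. It therefore contains at most $q^r$ points of $\mathcal Q$ and at most $(2q)^r$ points of $\mathcal Q-\mathcal Q$. We also use $1-\eta\le e^{-\eta}\le2^{-\eta}$.

**Lemma 1.** Let $\mathbf X\sim P\in\mathcal P$.

(a) For $\mathbf u\in\mathbb Z^d$, we have $\Pr\{\mathbf X+\mathbf u\in\mathcal Q\}\le(1-\eta)^{\|\mathbf u\|_0}$.

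(b) A point has at most a fraction $(1-\eta)^{|\mathcal J|}$ of the probability of its $\mathcal J$-fiber.

(c) For $\mathcal T\subseteq\mathcal Q$, the probability that the $\{j\}$-fiber of $\mathbf X$ is not contained in $\mathcal T$ is at most $(1-P(\mathcal T))/\eta$.

*Proof.* Given any set of other features, each value of $X_j$ has conditional probability in $[\eta,1-\eta]$. The chain rule gives (b). It also gives (a), since every nonzero $u_j$ forbids a value of $X_j$. For (c), a fiber that is not contained in $\mathcal T$ has at least a fraction $\eta$ of its probability outside $\mathcal T$. ∎

**Lemma 2.** There is a constant $C_0$ with the following property. If $\mathbf u_1,\ldots,\mathbf u_r\in\mathbb Z^d$ are linearly independent with $\|\mathbf u_l\|\le d$, and $\mathbf t_1,\ldots,\mathbf t_r\in\mathbb R^m$, then

$$\Pr\{\|\mathbf A\mathbf u_l-\mathbf t_l\|\le2\tau,\ \forall l\in[r]\}\le2^{-r(B-C_0\log d)}.$$

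The same bound holds for $\mathbf A^*$.

*Proof.* Rounding changes $\mathbf A^*\mathbf u_l$ by at most $\tau$, so it suffices to treat $\mathbf A^*$ with tolerance $3\tau$. Choose $r$ coordinates on which the $\mathbf u_l$ form a nonsingular matrix, and condition on the other columns of $\mathbf A^*$. By (A2) and the chain rule, the chosen columns have joint density at most $d^{\kappa r}$. The nonsingular matrix has integer entries, so its determinant is at least 1 in magnitude. Hence the event confines the chosen columns to a set of volume at most $(6\tau)^{mr}$. ∎

The last tool is the test between convex sets of distributions due to Le Cam and Birgé [17], [18].

**Lemma 3.** Let $\mathcal C,\mathcal C'$ be nonempty compact convex sets of measures of mass at most 1 on a finite set, and let

$$\rho\triangleq\max_{\mu\in\mathcal C,\ \mu'\in\mathcal C'}\sum_v\min\{\mu(v),\mu'(v)\}.\tag{3}$$

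For every $\lambda>\sqrt{\rho(2-\rho)}$, there is a positive function $f$ such that $\sum f\mu\le\lambda$ for all $\mu\in\mathcal C$ and $\sum\mu'/f\le\lambda$ for all $\mu'\in\mathcal C'$.

*Proof.* The function $\sum f\mu+\sum\mu'/f$ is continuous, convex in $f$, and linear in $(\mu,\mu')$, which ranges over a compact convex set. Sion's minimax theorem [19] gives

$$\inf_{f>0}\max_{\mu,\mu'}\Big(\sum f\mu+\sum\mu'/f\Big)=\max_{\mu,\mu'}2\sum\sqrt{\mu\mu'}\le2\sqrt{\rho(2-\rho)},$$

where the inequality is Cauchy–Schwarz applied to $\mu\mu'=\min\{\mu,\mu'\}\max\{\mu,\mu'\}$. So for some $f$, the product of $\max_\mu\sum f\mu$ and $\max_{\mu'}\sum\mu'/f$ is less than $\lambda^2$. A suitable multiple of $f$ has the required property. ∎

## V. White-box setting

The benchmark is the following standard fact (cf. [20]).

**Proposition 1.** (a) For $\mathcal X\in\mathscr F$ and $i\in[N]$, the probability that some $\mathbf y\in\mathcal X\setminus\{\mathbf X_i\}$ satisfies $\|\mathbf A^*(\mathbf y-\mathbf X_i)\|\le2\delta$ is at most $2^{R-B+O(\log d)}$.

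(b) If the records are independent and uniform on $\mathcal Q$ and the observations are quantized, a white-box adversary identifies a given record with probability at most $2^{B+O(\log d)}/|\mathcal Q|$.

*Proof.* Part (a) is Lemma 2 and a union bound. Part (b) holds because a quantized observation takes at most $2^{B+O(\log d)}$ values. ∎

A white-box adversary thus succeeds once $B$ slightly exceeds $R$, and in general not before. In the rest of this section and in Section VI, we give the black-box adversary only

$$B=R+g,\qquad C\sqrt{d+F}\le g\le d/\log d,\tag{4}$$

where $C$ is a sufficiently large constant. The upper bound on $g$ does not restrict the attack, since (1) remains true when $\delta$ is increased. Note that $B=O(d)$. We also assume $R>\eta d$. Otherwise, by Lemma 1(b), each member of $\mathscr F$ contains $\mathbf X_1$ with probability at most $(2/e)^{\eta d}$, and Theorem 1 below is vacuous.

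Proposition 1(a) concerns pairs of records with nearly equal observations. We need to control pairs whose observations differ by a prescribed amount, for all amounts at once. This is done by counting linearly independent tuples, a device familiar from the list decoding of random linear codes [21].

An $r$*-star* is a tuple $(\mathbf y_0,\ldots,\mathbf y_r)$ of points of $\mathcal Q$. Its *center* is $\mathbf y_0$, its *leaves* are $\mathbf y_1,\ldots,\mathbf y_r$, and its *arms* are the vectors $\mathbf y_l-\mathbf y_0$, $l\in[r]$. A set of stars is *aligned* if the centers are distinct and there are $\mathbf t_1,\ldots,\mathbf t_r$ such that every star in the set satisfies

$$\|\mathbf A(\mathbf y_l-\mathbf y_0)-\mathbf t_l\|\le\tau,\qquad l\in[r].$$

Given a pmf $P$, the *weight* of a star is $P(\mathbf y_0)$.

**Lemma 4.** Fix $r\ge1$ and $\gamma\in(0,1)$, and let $L\triangleq\lceil2(B+F+d)/(\gamma g)\rceil$. For each pmf $P$, the following holds with probability at least $1-2^{-d}$ over $\mathbf A$. Let $\mathcal S$ be any aligned set of $r$-stars with all leaves in one member of $\mathscr F$ and with total weight at least $2^{-(1-\gamma)rg}$. Then there is a subspace $\mathcal W\subseteq\mathbb R^d$ with $\dim\mathcal W\le rL$ such that the stars whose arms are linearly dependent modulo $\mathcal W$ carry at least half of the weight of $\mathcal S$.

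*Proof.* Consider all pairs consisting of a set $\mathcal X\in\mathscr F$ and a sequence of $L$ stars with leaves in $\mathcal X$ such that

- all $rL$ arms are linearly independent, and
- for each $l$, the image under $\mathbf A$ of the $l$-th arm of every star is within $2\tau$ of that of the first star.

Let $Z$ be the sum, over these pairs, of the product of the $L$ weights. The second condition constrains $r(L-1)$ linearly independent integer vectors. There are at most $2^{rLR}$ choices of leaves, and the products of weights sum to 1 over the choices of centers. Lemma 2 therefore gives

$$\mathbb E[Z]\le2^{F+rLR-r(L-1)(B-C_0\log d)}\le2^{F+rB-rL(g-C_0\log d)}.$$

Suppose that the conclusion fails for some $\mathcal S$. Choose $L$ stars from $\mathcal S$ in turn, each time taking $\mathcal W$ to be the span of the earlier arms. At every step, at least half of the weight of $\mathcal S$ preserves linear independence. Hence $Z\ge2^{-L-(1-\gamma)rgL}$. By Markov's inequality and $g\ge\sqrt d$, this has probability at most

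$$2^{F+rB+L-rL(\gamma g-C_0\log d)}\le2^{F+rB-rL\gamma g/2}\le2^{-d}.\qquad∎$$

**Definition 2.** Let $w\triangleq\lceil2g/\eta\rceil$. A matrix $\mathbf A$ is *separated* if $\|\mathbf A\mathbf u\|>2\tau$ for every nonzero $\mathbf u\in\mathbb Z^d$ with $\|\mathbf u\|_0\le2w$ and $\|\mathbf u\|\le q^2$. Define

$$\mathcal E(\mathbf t,\mathcal X)\triangleq\big\{\mathbf x\in\mathcal Q\ \big|\ \exists\,\mathbf y\in\mathcal X:\ \|\mathbf y-\mathbf x\|_0>w,\ \|\mathbf A(\mathbf y-\mathbf x)-\mathbf t\|\le\tau\big\}.$$

A pmf $P\in\mathcal P$ is *regular* for $\mathbf A$ if $P(\mathcal E(\mathbf t,\mathcal X))\le2^{-g/2}$ for all $\mathbf t\in\mathbb R^m$ and $\mathcal X\in\mathscr F$.

Regularity consists of finitely many linear inequalities, so the regular pmfs form a polytope. This is what later frees the adversary from knowing the distribution of the records.

**Lemma 5.** The matrix $\mathbf A$ is separated with probability at least $1-2^{-\eta d/2}$. Each $P\in\mathcal P$ is regular for $\mathbf A$ with probability at least $1-2^{-d}$.

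*Proof.* Since $w=o(d)$, separation involves $2^{o(d)}$ vectors. The first claim follows from Lemma 2 and $B>\eta d$.

For the second, assume the conclusion of Lemma 4 with $r=1$ and $\gamma=1/2$. By (4), we have $(2q)^L\le2^g$ if $C$ is large. Suppose that $P(\mathcal E(\mathbf t,\mathcal X))>2^{-g/2}$, and choose one $\mathbf y$ for each $\mathbf x$ in this set. The stars $(\mathbf x,\mathbf y)$ are aligned, so those with arms in some subspace of dimension at most $L$ carry half of the weight. This subspace contains at most $2^g$ arms. By Lemma 1(a), each of them accounts for weight at most $2^{-\eta w}\le2^{-2g}$. Thus $P(\mathcal E(\mathbf t,\mathcal X))\le2^{1-g}$, a contradiction. ∎

## VI. Black-box setting

The analysis rests on two facts. Few models can explain a noticeable fraction of the true observations, and a model that explains almost all of them is a relabeling of the true one. We prove these facts first and then construct the attack.

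### A. Models that explain the same observations

A *candidate* is a triple $\theta'=(\mathbf A',\mathbf b',\mathcal X')$, where $\mathcal X'\in\mathscr F$ and the entries of $\mathbf A'$ and $\mathbf b'$ are multiples of $\delta$ of magnitude at most $d^\kappa$. We write $\theta'(\mathbf x)\triangleq\mathbf A'\mathbf x+\mathbf b'$. The number of candidates is at most

$$2^{dB+F+O(d\log d)}.\tag{5}$$

Throughout this subsection, $\theta=(\mathbf A,\mathbf b,\mathcal X)$ is a given candidate with $\mathbf A$ separated.

**Definition 3.** A candidate $\theta'$ is $\rho$*-close* to $\theta$ if there are jointly distributed $\mathbf X,\mathbf X'$ such that the pmf of $\mathbf X$ is regular for $\mathbf A$, the pmf of $\mathbf X'$ is in $\mathcal P$, and the event

$$\mathcal M\triangleq\{\mathbf X\in\mathcal X,\ \mathbf X'\in\mathcal X',\ \|\theta(\mathbf X)-\theta'(\mathbf X')\|\le2\Delta\}$$

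has probability at least $\rho$.

Let $\mathcal T$ be the set of $\mathbf x'\in\mathcal Q$ with $\|\theta(\mathbf y)-\theta'(\mathbf x')\|\le2\Delta$ for some $\mathbf y\in\mathcal X$. On $\mathcal M$, we have $\mathbf X'\in\mathcal T$, and for every $\mathbf u$,

$$\mathbf X'+\mathbf u\in\mathcal T\ \Longrightarrow\ \exists\,\mathbf y\in\mathcal X:\ \|\mathbf A(\mathbf y-\mathbf X)-\mathbf A'\mathbf u\|\le4\Delta.\tag{6}$$

For $n\in[d]$, call a nonzero $\mathbf u\in\mathbb Z^d$ with $\|\mathbf u\|\le d$ an $n$*-link* of $\theta'$ if

$$\|\mathbf A'\mathbf u-\mathbf A\mathbf z\|\le\tau\quad\text{for some }\mathbf z\in\mathbb Z^d\text{ with }\|\mathbf z\|\le d,\ \|\mathbf z\|_0\le n.$$

The next proof adapts the use of maximal dissociated sets in additive combinatorics (cf. [22]).

**Lemma 6.** At most $2^{F+O(nd\log d)}$ candidates have the property that every set of $n$ coordinates contains the support of an $n$-link.

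*Proof.* For such a candidate, let $\mathcal J_0$ be a maximal set of coordinates that contains the support of no $n$-link. Then $|\mathcal J_0|<n$. The set $\mathcal J_0$, the columns of $\mathbf A'$ that it indexes, $\mathbf b'$ and $\mathcal X'$ can be described with $F+O(nd)$ bits.

For each $j\notin\mathcal J_0$, maximality gives an $n$-link $\mathbf u$ supported in $\mathcal J_0\cup\{j\}$ with $u_j\ne0$. This link and its vector $\mathbf z$ take $O(n\log d)$ bits. They determine the $j$-th column of $\mathbf A'$ to within $\tau$, so $O(\log d)$ further bits determine it exactly. ∎

**Lemma 7.** There is a constant $\beta_1>0$ such that, for every integer $s$ with $1\le s\le s_1\triangleq\lfloor\beta_1g\rfloor$, at most $2^{F+O(sd\log d)}$ candidates are $2^{-s}$-close to $\theta$.

*Proof.* Let $\theta'$ be $2^{-s}$-close, and let $\mathcal J$ be any set of $n_0\triangleq\lceil(s+1)/\eta\rceil$ coordinates. By Lemma 1(b), the probability that $\mathbf X'$ is the only point of $\mathcal T$ in its $\mathcal J$-fiber is at most $2^{-s-1}$. So with probability at least $2^{-s-1}$, the event $\mathcal M$ occurs and $\mathbf X'+\mathbf u\in\mathcal T$ for some nonzero $\mathbf u\in\mathcal Q-\mathcal Q$ supported in $\mathcal J$. One particular $\mathbf u$ therefore works with probability at least

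$$2^{-s-1}(2q)^{-n_0}\ge2^{-C_1s},$$

where $C_1$ is a constant. With $\beta_1\triangleq1/(4C_1)$, the right-hand side is at least $2\cdot2^{-g/2}$.

Apply (6), and use regularity with $\mathbf t=\mathbf A'\mathbf u$. With probability at least $2^{-C_1s-1}$, there is $\mathbf y\in\mathcal Q$ such that $\mathbf z\triangleq\mathbf y-\mathbf X$ satisfies $\|\mathbf z\|_0\le w$ and $\|\mathbf A\mathbf z-\mathbf t\|\le\tau$. By separation, only one vector of $\mathcal Q-\mathcal Q$ has these two properties, so $\mathbf z$ is not random. Lemma 1(a) now gives $\eta\|\mathbf z\|_0\le C_1s+1$.

Hence Lemma 6 applies with $n=\max\{n_0,\lceil(C_1s+1)/\eta\rceil\}=O(s)$. ∎

**Lemma 8.** Let $\beta_0\triangleq\eta^3/4$. Suppose that $\theta'$ is $(1-\beta_0)$-close to $\theta$ and that

$$\|\mathbf A'\mathbf u\|>8q\Delta\quad\text{for all nonzero }\mathbf u\in\mathbb Z^d\text{ with }\|\mathbf u\|_0\le2,\ \|\mathbf u\|<q,\tag{7}$$

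which holds in particular if $\mathbf A'$ is separated. Then there is a relabeling $\pi$ such that

$$\|\theta'(\pi\mathbf x)-\theta(\mathbf x)\|\le9qd\Delta,\qquad\forall\,\mathbf x\in\mathcal Q.\tag{8}$$

*Proof.* We first match the columns. For $j\in[d]$, let $\mathcal G_j$ be the event that $\mathcal M$ occurs, the $\{j\}$-fiber of $\mathbf X'$ is contained in $\mathcal T$, and $\mathbf X\notin\mathcal E(h\mathbf A'\mathbf e_j,\mathcal X)$ for all integers $|h|<q$. By Lemma 1(c) and regularity,

$$\Pr\{\mathcal G_j\}\ge1-\beta_0-\beta_0/\eta-2q\,2^{-g/2}>1-\eta^2.\tag{9}$$

On $\mathcal G_j$, (6) applies with $\mathbf u=h\mathbf e_j$ for $q_j$ consecutive integers $h$, which include $0$ and at least one of $\pm1$. For these $h$, it gives points $\mathbf y_h\in\mathcal Q$ with

$$\|\mathbf y_h-\mathbf X\|_0\le w,\qquad\|\mathbf A(\mathbf y_h-\mathbf X)-h\mathbf A'\mathbf e_j\|\le4\Delta.$$

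Taking $h=\pm1$ in one outcome, we obtain a nonrandom $\mathbf z_j\in\mathcal Q-\mathcal Q$ with

$$\|\mathbf z_j\|_0\le w,\qquad\|\mathbf A\mathbf z_j-\mathbf A'\mathbf e_j\|\le4\Delta.\tag{10}$$

In every outcome of $\mathcal G_j$, we then have $\|\mathbf A(\mathbf y_h-\mathbf X-h\mathbf z_j)\|\le4q\Delta$, and separation forces $\mathbf y_h=\mathbf X+h\mathbf z_j$.

Suppose that $\mathbf z_j$ has two nonzero entries. An extreme value of the first corresponding feature excludes $\mathbf X+\mathbf z_j$ from $\mathcal Q$, and an extreme value of the second excludes $\mathbf X-\mathbf z_j$. Both values occur together with probability at least $\eta^2$, which contradicts (9). Moreover, $\mathbf z_j\ne\mathbf 0$ by (7) and (10). Hence $\mathbf z_j=\alpha_j\mathbf e_{\nu(j)}$ for some index $\nu(j)$ and some nonzero integer $\alpha_j$. Since the points $\mathbf y_h$ lie in $\mathcal Q$,

$$|\alpha_j|(q_j-1)\le q_{\nu(j)}-1.\tag{11}$$

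If $\nu(j)=\nu(j')$ with $j\ne j'$, then $\mathbf u=\alpha_{j'}\mathbf e_j-\alpha_j\mathbf e_{j'}$ violates (7). So $\nu$ is a permutation, and summing (11) over $j$ shows that $|\alpha_j|=1$ and $q_j=q_{\nu(j)}$ for all $j$. Define the relabeling $\pi$ by $(\pi\mathbf x)_j=x_{\nu(j)}$ if $\alpha_j=1$, and $(\pi\mathbf x)_j=q_j-1-x_{\nu(j)}$ otherwise.

It remains to match the biases. With $\mathbf t\triangleq\mathbf b-\theta'(\pi\mathbf 0)$, (10) gives

$$\|\theta'(\pi\mathbf x)-\theta(\mathbf x)+\mathbf t\|\le4qd\Delta,\qquad\forall\,\mathbf x\in\mathcal Q.\tag{12}$$

On $\mathcal M$, the point $\pi^{-1}\mathbf X'$ lies in $\pi^{-1}\mathcal X'\in\mathscr F$ and satisfies

$$\|\mathbf A(\pi^{-1}\mathbf X'-\mathbf X)-\mathbf t\|\le5qd\Delta\le\tau.$$

By regularity and separation, there is a nonrandom $\mathbf z$ such that $\pi^{-1}\mathbf X'-\mathbf X=\mathbf z$ on a part of $\mathcal M$ of probability at least $1-\beta_0-2^{-g/2}>1-\eta$. Lemma 1(a) forces $\mathbf z=\mathbf 0$. Thus $\|\mathbf t\|\le5qd\Delta$, and (8) follows from (12). ∎

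### B. The attack

Call a candidate *admissible* if its matrix is separated and has at least one regular pmf. For an admissible $\theta'$, let $\mathcal C(\theta')$ be the set of all measures

$$\mu(\mathbf v)=\Pr\{\mathbf X\in\mathcal X',\ \mathbf V=\mathbf v\},$$

where the pmf of $\mathbf X$ is regular for $\mathbf A'$ and $\mathbf V$ is any random point of $(\delta\mathbb Z)^m$ with $\|\mathbf V-\theta'(\mathbf X)\|\le\Delta$. These sets are polytopes of measures on one finite set.

For admissible $\theta',\theta''$, let $\rho(\theta',\theta'')$ be the overlap (3) of $\mathcal C(\theta')$ and $\mathcal C(\theta'')$. A maximal coupling of the two optimal measures shows that each candidate is $\rho(\theta',\theta'')$-close to the other. Two distinct admissible candidates are *rivals* if their overlap is at most $1-\beta_0$.

For each unordered pair of rivals, put

$$\bar\rho\triangleq\max\{\rho(\theta',\theta''),2^{-s_1}\},\qquad\lambda\triangleq\big(\bar\rho(2-\bar\rho)\big)^{1/4},$$

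and take $f$ from Lemma 3 with $\mathcal C=\mathcal C(\theta')$ and $\mathcal C'=\mathcal C(\theta'')$. We say that $\theta'$ *beats* $\theta''$ if $\prod_if(\mathbf V_i)<1$, and that $\theta''$ beats $\theta'$ if $\prod_if(\mathbf V_i)>1$. The attack has two steps, the first of which is a tournament as in [18].

1. Select an admissible $\hat\theta$ that beats all its rivals.
2. Select $\hat{\mathcal X}\in\mathscr F$ and $\hat{\mathbf X}_1,\ldots,\hat{\mathbf X}_N\in\hat{\mathcal X}$ with $\|\hat\theta(\hat{\mathbf X}_i)-\mathbf V_i\|\le d^4\delta$ for all $i$.

If a selection is impossible, the attack fails. It does not use the distribution of the records, of the model, or of the errors.

**Theorem 1.** There is a constant $C=C(m,q,\eta,\kappa)$ such that the following holds for all large $d$. Assume (A1), (A2), and

$$B=R+g,\qquad C\sqrt{d+F}\le g\le\frac d{\log d},\qquad C\Big(\frac{d^2}g+F\Big)\le N\le2^{g/4}.$$

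For every $\mathcal X\in\mathscr F$, with probability at least $\Pr\{\mathbf X_1,\ldots,\mathbf X_N\in\mathcal X\}-2^{-g/10}$, there is a relabeling $\pi$ such that

(a) $\|\hat\theta(\pi\mathbf x)-\mathbf A^*\mathbf x-\mathbf b^*\|\le d^4\delta$ for all $\mathbf x\in\mathcal Q$;

(b) $\hat{\mathbf X}_i=\pi\mathbf X_i$ for all but at most $8F/g$ indices $i$.

In particular, with no prior knowledge and $B\ge\log|\mathcal Q|+d/\log d$, all the records are recovered from $\lceil Cd\log d\rceil$ predictions with probability tending to 1.

*Proof.* Let $\theta=(\mathbf A,\mathbf b,\mathcal X)$ be the true candidate. Let $\mathcal G$ be the event that $\mathbf A$ is separated, every $P_i$ is regular for $\mathbf A$, and every record lies in $\mathcal X$. Each $P_i$ is independent of $\mathbf A$, so Lemma 5 gives

$$\Pr\{\mathcal G\}\ge\Pr\{\mathbf X_1,\ldots,\mathbf X_N\in\mathcal X\}-2^{-\eta d/2}-N2^{-d}.\tag{13}$$

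On $\mathcal G$, $\theta$ is admissible. From now on, we condition on a value of $(\mathbf A,\mathbf b)$ for which this is the case.

*The first step.* Let $\theta'$ be a rival of $\theta$. Replacing $f$ by $1/f$ if necessary, we may assume that $\sum f\mu\le\lambda$ on $\mathcal C(\theta)$. Let $\bar f(\mathbf x)$ be the maximum of $f$ over the grid points within $\Delta$ of $\theta(\mathbf x)$. By (2), $f(\mathbf V_i)\le\bar f(\mathbf X_i)$, whatever the errors are. The maximizing grid point is an allowed choice of $\mathbf V$ in the definition of $\mathcal C(\theta)$, so

$$\mathbb E\big[\mathbb 1\{P_i\text{ is regular},\ \mathbf X_i\in\mathcal X\}\,\bar f(\mathbf X_i)\ \big|\ \mathbf X_1,\ldots,\mathbf X_{i-1}\big]\le\lambda.$$

By iterated expectation and Markov's inequality, the probability that $\mathcal G$ occurs and $\theta$ does not beat $\theta'$ is at most $\lambda^N$.

Group the rivals by the integer $s\in[s_1]$ for which $2^{-s}\le\bar\rho<2^{1-s}$. In group $s$, we have $\lambda^4\le\min\{1-\beta_0^2,\,2^{2-s}\}$, and hence $\lambda\le2^{-\beta_2s}$ for a constant $\beta_2>0$. The probability that $\mathcal G$ occurs and $\theta$ fails to beat some rival is therefore at most

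$$\sum_{s<s_1}2^{F+O(sd\log d)-\beta_2sN}+2^{F+O(d^2)-\beta_2s_1N}\le2^{-d}.\tag{14}$$

In (14), the groups with $s<s_1$ are counted by Lemma 7 and the last group by (5). The inequality holds for large $C$, since $N\ge C(d^2/g+F)$ and $d^2/g\ge d\log d$.

Suppose that $\mathcal G$ occurs and $\theta$ beats all its rivals. Then $\hat\theta$ exists. It is not a rival of $\theta$, because two candidates cannot beat each other. So either $\hat\theta=\theta$, or $\hat\theta$ is $(1-\beta_0)$-close to $\theta$. By Lemma 8, $\hat\theta$ satisfies (8) for some $\pi$, which proves (a).

*The second step.* By (2) and (8), the set $\pi\mathcal X$ and the points $\pi\mathbf X_i$ form a valid selection. For any valid selection, the point $\mathbf y_i\triangleq\pi^{-1}\hat{\mathbf X}_i$ satisfies

$$\|\mathbf A(\mathbf y_i-\mathbf X_i)\|\le2d^4\delta\le\tau.$$

If $\mathbf y_i\ne\mathbf X_i$, separation gives $\|\mathbf y_i-\mathbf X_i\|_0>w$, and so $\mathbf X_i\in\mathcal E(\mathbf 0,\pi^{-1}\hat{\mathcal X})$.

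Let $K\triangleq\lfloor8F/g\rfloor+1$. By the regularity of the $P_i$, the probability that $\mathcal G$ occurs and at least $K$ records lie in $\mathcal E(\mathbf 0,\mathcal X')$ for some $\mathcal X'\in\mathscr F$ is at most

$$2^FN^K2^{-gK/2}\le2^{F-gK/4}\le2^{-g/8}.\tag{15}$$

Outside this event, (b) holds. The losses in (13)–(15) add up to less than $2^{-g/10}$. The last claim is the case $\mathscr F=\{\mathcal Q\}$ and $g=d/\log d$. ∎

**Remark 1.** The relabeling is removed if the adversary knows the signs and the order of the magnitudes of the entries in one row of $\mathbf A^*$. By (A2), with probability tending to 1, these magnitudes are at inverse-polynomial distance from each other and from zero, whereas the error in (a) is exponentially small. This knowledge is the counterpart of the signs assumed in [4] for $d=1$.

### C. The exact number of predictions

The model takes about $dB$ bits to describe, and each prediction carries $g$ bits beyond those of its record. This suggests that $dB/g$ predictions are needed. A similar count appears in noncoherent communication [23] and in the heuristic analysis of [11]. We show that it is exact.

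In this subsection, $q_j=q$ for all $j$, the records are independent and uniform, $\eta=1/q$, and $\mathscr F=\{\mathcal Q\}$. Thus $R=d\log q$. We assume that

$$B=R+g,\qquad g/\sqrt d\to\infty,\qquad g\log d/d\to0.\tag{16}$$

Let $\theta$ be the true candidate, and let $\mathcal D$ be the set of $\mathbf x\in\mathcal Q$ with $\|\mathbf A(\mathbf y-\mathbf x)\|\le\tau$ for some other $\mathbf y\in\mathcal Q$. For any candidate $\theta'$, define

$$\mathcal K(\theta')\triangleq\{\mathbf x\in\mathcal Q\setminus\mathcal D\mid\exists\,\mathbf x'\in\mathcal Q:\ \|\theta(\mathbf x)-\theta'(\mathbf x')\|\le2\Delta\},\qquad p(\theta')\triangleq q^{-d}|\mathcal K(\theta')|.$$

For each $\mathbf x\in\mathcal K(\theta')$, choose one such point $\mathbf x'=\phi(\mathbf x)$. The map $\phi$ is injective, since two points with the same image would belong to $\mathcal D$.

Lemma 7 reaches down to overlaps of $2^{-\beta_1g}$. The exact constant requires reaching almost $2^{-g}$, and this is achieved by using stars with many arms.

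**Lemma 9.** Fix $\gamma\in(0,1)$. With probability tending to 1, at most $2^{O(gd\log d)}$ candidates have $p(\theta')\ge2^{-(1-\gamma)g}$.

*Proof.* Let $r\triangleq\lceil8/\gamma\rceil$, and assume the conclusion of Lemma 4 for the uniform pmf with parameters $r$ and $\gamma/2$. By (16), $L=O(d/g)=o(g)$. Let $p\triangleq p(\theta')\ge2^{-(1-\gamma)g}$, and let $\mathcal J$ be any set of $n_0\triangleq\lceil g/\log q\rceil$ coordinates. By Lemma 6, it suffices to find an $O(g)$-link supported in $\mathcal J$.

We first construct aligned stars. At least a fraction $p/2$ of the $\mathcal J$-fibers contain at least $pq^{n_0}/2\ge2^{\gamma g-1}$ points of $\phi(\mathcal K(\theta'))$. The affine span of at most $r$ points contains at most $q^r$ points of $\mathcal Q$. Hence each of these fibers contains at least $(pq^{n_0}/4)^{r+1}$ affinely independent $(r+1)$-tuples from $\phi(\mathcal K(\theta'))$.

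Identify every fiber with $[0:q-1]^{\mathcal J}$. By averaging, some affinely independent tuple $(\boldsymbol\xi_0,\ldots,\boldsymbol\xi_r)$ lies in $\phi(\mathcal K(\theta'))$ in at least a fraction $(p/4)^{r+2}$ of the fibers. In each such fiber, apply $\phi^{-1}$ to obtain a star $(\mathbf y_0,\ldots,\mathbf y_r)$. With the $\boldsymbol\xi_l$ extended by zeros, all these stars satisfy

$$\|\mathbf A(\mathbf y_l-\mathbf y_0)-\mathbf A'(\boldsymbol\xi_l-\boldsymbol\xi_0)\|\le4\Delta,\qquad l\in[r].\tag{17}$$

For each $l\in[0:r]$, different stars have different points $\mathbf y_l$. So the stars are aligned, and their total weight is at least

$$(p/4)^{r+2}q^{-n_0}\ge2^{-(1-\gamma)rg-3g-O(1)}\ge2^{-(1-\gamma/2)rg}.$$

By Lemma 4, at least half of them have arms that are dependent modulo a subspace $\mathcal W$ of dimension at most $rL$.

We next find a dependence that many stars share. Fix $\dim\mathcal W$ coordinates onto which $\mathcal W$ projects injectively. For each of these stars, add at most $r$ coordinates to obtain a set $\mathcal I$ onto which the span of $\mathcal W$ and its arms projects injectively. The *type* of the star consists of $\mathcal I$ and the entries of its arms on $\mathcal I$. There are at most $(d+1)^r(2q)^{r(rL+r)}=2^{o(g)}$ types. Hence the stars of some type form a set $\mathcal S$ with $|\mathcal S|\ge2^{-O(g)}q^d$.

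One star of $\mathcal S$ satisfies $\sum_l\alpha_l(\mathbf y_l-\mathbf y_0)=\mathbf z_0$ for some $\boldsymbol\alpha\ne\mathbf 0$ and $\mathbf z_0\in\mathcal W$. For any other star of $\mathcal S$, the vector $\sum_l\alpha_l(\mathbf y_l-\mathbf y_0)-\mathbf z_0$ vanishes on $\mathcal I$ and lies in the span of $\mathcal W$ and that star's arms. It is therefore zero, and

$$\mathbf z\triangleq\sum_{l=1}^r\alpha_l(\mathbf y_l-\mathbf y_0)\quad\text{is the same for all stars of }\mathcal S.\tag{18}$$

As a condition on $\boldsymbol\alpha$, (18) is a homogeneous linear system in $r$ unknowns, with integer coefficients of magnitude at most $2q$. By Cramer's rule, we may replace $\boldsymbol\alpha$ by a nonzero integer solution with $\|\boldsymbol\alpha\|=O(1)$. Then $\mathbf z$ is an integer vector with $\|\mathbf z\|=O(1)$.

Finally, we show that $\mathbf z$ is sparse. Draw a star uniformly from $\mathcal S$. Each $\mathbf y_l$ then has entropy $\log|\mathcal S|\ge d\log q-O(g)$. By subadditivity, the divergences of its $d$ marginals from the uniform pmf add up to $O(g)$. Pinsker's inequality gives

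$$\Big\|\mathbb E[\mathbf y_l]-\tfrac{q-1}2\mathbf 1\Big\|_2^2=O(g),\qquad l\in[0:r].$$

Taking expectations in (18), we get $\|\mathbf z\|_0\le\|\mathbf z\|_2^2=O(g)$.

The integer vector $\mathbf u\triangleq\sum_l\alpha_l(\boldsymbol\xi_l-\boldsymbol\xi_0)$ is supported in $\mathcal J$, has bounded entries, and is nonzero by affine independence. By (17), $\|\mathbf A'\mathbf u-\mathbf A\mathbf z\|=O(\Delta)\le\tau$. It is the required link. ∎

A *solution* is any choice of parameters, with entries at most $d^\kappa$ in magnitude, and of records $\mathbf X'_1,\ldots,\mathbf X'_N\in\mathcal Q$ that satisfies (1) for the given observations.

**Theorem 2.** Let the records be independent and uniform on $[0:q-1]^d$, assume (A2) and (16), and fix $\epsilon\in(0,1)$.

(a) If $(1+\epsilon)dB/g\le N\le2^{g/4}$, then with probability tending to 1, every solution has $\mathbf X'_i=\pi\mathbf X_i$ for all $i$, for some relabeling $\pi$.

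(b) If $N\le(1-\epsilon)dB/g$ and the observations are quantized, then every black-box attack has vanishing probability of correctly naming $d+1$ affinely independent records and their indices, even up to a relabeling.

*Proof.* (a) By Lemmas 5 and 9, we may condition on a model for which $\mathbf A$ is separated, the uniform pmf is regular, and the bound of Lemma 9 holds with $\gamma=\epsilon/4$. Then $\mathcal D=\mathcal E(\mathbf 0,\mathcal Q)$, so with probability at least $1-N2^{-g/2}$, no record lies in $\mathcal D$. In that case, rounding the parameters of any solution gives a candidate $\theta'$ with

$$\|\theta(\mathbf X_i)-\theta'(\mathbf X_i')\|\le2\Delta,\qquad\mathbf X_i\in\mathcal K(\theta'),\qquad\forall i\in[N].\tag{19}$$

For a given $\theta'$, the probability that all the records lie in $\mathcal K(\theta')$ is $p^N$, where $p=p(\theta')$. Extending $\phi$ to a bijection of $\mathcal Q$ and taking $\mathbf X'=\phi(\mathbf X)$ with $\mathbf X$ uniform shows that $\theta'$ is $p$-close to $\theta$. We sum $p^N$ over three ranges.

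- If $p<2^{-(1-\gamma)g}$, then (5) bounds the sum by $2^{dB+O(d\log d)-(1-\gamma)gN}$. This vanishes because $(1-\gamma)(1+\epsilon)\ge1+\epsilon/2$.
- If $2^{-(1-\gamma)g}\le p<2^{-s_1}$, then Lemma 9 bounds it by $2^{O(gd\log d)-s_1N}$.
- If $2^{-s_1}\le p\le1-\beta_0$, then Lemma 7 bounds it by $\sum_{s=1}^{s_1}2^{O(sd\log d)}\min\{1-\beta_0,2^{1-s}\}^N$.

The last two bounds vanish because $N/(d\log d)\to\infty$. Hence, with probability tending to 1, every solution has $p>1-\beta_0$.

Such a candidate satisfies (7). Indeed, suppose that $\mathbf u$ violates (7). At least $q^{d-2}$ points $\mathbf x'\in\mathcal Q$ have $\mathbf x'+\mathbf u\in\mathcal Q$. Since $2\beta_0q^d<q^{d-2}$, one such pair lies in $\phi(\mathcal K(\theta'))$. The two preimages are distinct, and their images under $\mathbf A$ differ by at most $(8q+4)\Delta\le\tau$. They therefore belong to $\mathcal D$, a contradiction.

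Lemma 8 and (19) now give $\|\mathbf A(\pi^{-1}\mathbf X_i'-\mathbf X_i)\|\le\tau$ for all $i$. Since $\mathbf X_i\notin\mathcal D$, we conclude that $\mathbf X'_i=\pi\mathbf X_i$.

(b) We may assume that the attack is deterministic. Call a record ambiguous if another point of $\mathcal Q$ has the same quantized observation. By Proposition 1(a) and $N\le d^2$, the probability that some record is ambiguous tends to 0.

Fix a sequence of observations and a relabeling $\pi$. Consider the event that this sequence is observed, the attack is correct up to $\pi$, and no record is ambiguous. The model must then send $d+1$ specified affinely independent points to specified quantization cells. Taking differences eliminates $\mathbf b^*$, so by Lemma 2 this has probability at most $2^{-dB+O(d\log d)}$. Given the model, at most one sequence of unambiguous records produces the observations, and it has probability $2^{-NR}$.

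There are at most $2^{N(B+O(\log d))}$ sequences of observations and $2^dd!$ relabelings. The probability of success is therefore at most

$$o(1)+2^{N(g+O(\log d))-dB+O(d\log d)}=o(1).\qquad∎$$

**Remark 2.** For $N\ge2d$, the records contain $d+1$ affinely independent points with probability at least $1-dq^{-d}$, by Odlyzko's observation applied to the columns of the database. So (b) rules out full reconstruction, and the term $d^2/g$ in Theorem 1 has the optimal order. Equivalently, for $d\log d\ll N\ll d^{3/2}$, the critical precision is

$$B=R+(1+o(1))\frac{dR}N.$$

Hiding the model costs the adversary one description of it, spread over all the predictions.

## VII. Privacy-preserving scheme

The first scheme of [4] applies a secret orthonormal transform to the passive party's features and leaves the confidence scores unchanged. The attack of Theorem 1 reads only the scores. Under the assumptions of that theorem, this scheme, like any other that preserves the scores, conceals at most a relabeling.

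A defense must therefore change the scores. Rounding was examined experimentally in [2], and the next theorem says how much rounding is needed for independent features. As in [4], performance is measured by $\mathrm{MSE}\triangleq\frac1d\mathbb E\|\mathbf X-\hat{\mathbf X}\|_2^2$. Part (b) uses the hashing property of subset sums [20]. A transition of this all-or-nothing kind is known for sparse regression with a known design [24].

**Theorem 3.** Let the records be i.i.d. according to a product pmf $P\in\mathcal P$, assume (A2), and fix $\epsilon\in(0,1)$.

(a) If $B\ge(1+\epsilon)H(P)$, there is a black-box attack, not depending on $P$, that uses $N=\Theta(d\log d)$ predictions and, with probability tending to 1, recovers all but $O(\log^2d)$ of the records up to a relabeling.

(b) If $B\le(1-\epsilon)H(P)$ and the observations are quantized, then for any number of predictions, every estimate of a given record satisfies

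$$\mathrm{MSE}\ge\frac1d\sum_{j=1}^d\mathrm{Var}(X_j)-O\Big(\frac{\log d}d\Big),$$

even if the adversary knows $\mathbf A^*$, $\mathbf b^*$ and $P$.

*Proof.* By Lemma 1(b), $H(P)\ge\eta d$.

(a) Let $g=d/\log d$. Let $\mathscr F$ consist of the nonempty sets $\{\mathbf x\mid\tilde P(\mathbf x)\ge2^{g-B}\}$, where $\tilde P$ ranges over the product pmfs whose marginal probabilities are multiples of $1/d$. This family is closed under relabelings, and it has $R\le B-g$ and $F=O(d\log d)$.

Some $\tilde P$ has all its marginal probabilities within $1/d$ of those of $P$, and then

$$\tilde P(\mathbf x)\ge\Big(1-\frac1{\eta d}\Big)^dP(\mathbf x)=\Omega(P(\mathbf x)).$$

By Hoeffding's inequality, $-\log P(\mathbf X_i)\le(1+\epsilon/2)H(P)$ except with probability $2^{-\Omega(d)}$. So with probability tending to 1, all the records lie in the set defined by $\tilde P$. Lower the precision to $R+g$ and apply Theorem 1, noting that $8F/g=O(\log^2d)$.

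(b) Write $\Theta\triangleq(\mathbf A^*,\mathbf b^*)$. Given $\Theta$, only the record's own observation $\mathbf V$ depends on it. Split $[d]$ into $O(1)$ blocks $\mathcal J$ with $|\mathcal J|\log q\le\epsilon H(P)/2$. For each block,

$$H(\mathbf X_{\mathcal J^c})\ge B+\epsilon\eta d/2.$$

Let $\mathcal U$ be the set of values of $\mathbf X_{\mathcal J^c}$ that have probability at most $2^{-B}$. By Hoeffding's inequality, $\Pr\{\mathbf X_{\mathcal J^c}\in\mathcal U\}\ge1-2^{-\Omega(d)}$.

Fix the value of $\mathbf X_{\mathcal J}$, and draw two independent copies of $\mathbf X_{\mathcal J^c}$ conditioned on $\mathcal U$. They coincide with probability at most $2^{1-B}$. If they differ, Lemma 2 shows that they give the same $\mathbf V$ with probability at most $2^{-B+O(\log d)}$ over $\Theta$. Entropy is at least the negative logarithm of the collision probability, so Jensen's inequality gives

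$$H(\mathbf V\mid\Theta,\mathbf X_{\mathcal J})\ge\Pr\{\mathbf X_{\mathcal J^c}\in\mathcal U\}\,\big(B-O(\log d)\big)\ge B-O(\log d).$$

Since $\mathbf V$ takes at most $2^{B+O(\log d)}$ values, it follows that $I(\mathbf X_{\mathcal J};\mathbf V\mid\Theta)=O(\log d)$. The features are independent, and hence

$$\sum_{j=1}^dI(X_j;\mathbf V\mid\Theta)\le\sum_{\mathcal J}I(\mathbf X_{\mathcal J};\mathbf V\mid\Theta)=O(\log d).$$

The smallest mean square error for $X_j$ is $\mathrm{Var}(X_j)-\mathrm{Var}(\mathbb E[X_j\mid\mathbf V,\Theta])$. By Pinsker's inequality, the subtracted term is $O(I(X_j;\mathbf V\mid\Theta))$. Averaging over $j$ completes the proof. ∎

**Remark 3.** Part (b) is implemented by quantizing the passive party's contribution to the log-ratios before the scores are computed. With $B=(1-\epsilon)H(P)$, the step $\delta$ is exponentially small in $d$, and each score changes by a factor of at most $e^{m\delta}$.

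## VIII. Conclusions

This paper examined whether hiding the model protects finite-alphabet features in vertical federated logistic regression. Information-theoretically, it does not. After $O(d\log d)$ predictions, the adversary reconstructs the records up to a relabeling, at essentially the precision it would need if it knew the model. For uniform features near this precision, the number of predictions has a sharp threshold at $dB/(B-R)$. For independent features, protection is obtained by releasing fewer bits than the entropy of a record, and it holds whether or not the model is hidden.

Two questions remain open. The first concerns a gap $B-R$ proportional to $d$, where Theorem 1 needs $O(d\log d)$ predictions while the count behind Theorem 2 suggests $O(d)$. The second is computational. Our attacks search through far more candidates than a white-box adversary does, and the results leave open whether hiding the model makes reconstruction substantially slower.
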